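\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Distributional synthetic controls from pairwise distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives an elementary proof of Gunsilius' identification theorem for distributional synthetic controls. Expanding one square shows that the objective of the method is linear in the squared Wasserstein distances between the units. A scaled isometry therefore multiplies the objective by a constant, and identification follows. The proof needs no barycenters, no inverse maps, no surjectivity and no uniqueness of the weights. It covers repeated cross-sections and panel data, for arbitrary distributions with finite second moments. It also gives the exact error of the counterfactual. In repeated cross-sections the error vanishes if and only if the controls replicate the treated unit before the intervention, a condition that the original statement leaves implicit.
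\end{abstract}

\section{Introduction}

The method of distributional synthetic controls, due to \citet{G20,G23}, carries the approach of \citet{AG03} and \citet{ADH10} over to entire distributions. It fits a weighted average of the controls' quantile functions to the quantile function of the treated unit before an intervention, and reuses the weights afterwards. Its causal interpretation rests on Theorem 1 of \citet{G20}: the weights remain valid if the untreated outcomes arise from latent distributions through scaled isometries of the $2$-Wasserstein space.

The original proof studies how isometries act on the whole space. It takes them to be surjective, although the theorem does not assume this. It then inverts the isometry of one period, composes the inverse with that of another, and invokes the preservation of barycenters. That last step is stated without proof. It rests on the characterization of an average of quantile functions as the unique solution of a minimization problem over all distributions \citep{AC11}.

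In this article we replace all of these steps by the identity
\begin{equation}\label{square}
\Big(\sum_j c_jx_j\Big)^2=-\frac12\sum_{j,k}c_jc_k(x_j-x_k)^2
\qquad\text{whenever }\sum_jc_j=0.
\end{equation}
The residual of a synthetic control is a sum of this kind, because the treated unit has coefficient $-1$ and the weights add up to $1$. Integrated over quantiles, the left side becomes the objective of the method. The right side then involves only the distances between the units, to which the hypothesis applies directly.

The statement of the theorem needs one clarification. Read literally, it claims that the synthetic and the true counterfactual coincide even when the treated unit lies outside the convex hull of the controls. This is false, as Section \ref{illustration} shows. The accompanying schematic \citep[Figure 3]{G20} places the treated unit inside the hull, and the original proof argues that optimal weights stay optimal. We prove that optimality statement with no hull condition, and we prove coincidence in exactly the cases where it holds.

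Identity \eqref{square} is classical. It is the computation behind the easy half of Schoenberg's criterion for embedding a metric space in Hilbert space \citep{S35,S38}. The closest use of the idea that we know of is in locally linear embedding, where \citet{SR03} note that least-squares weights summing to one are invariant under Euclidean similarities and can be computed from pairwise distances. Our contribution is the observation that this computation alone proves the identification theorem for all scaled isometries.

The article complements several later treatments of identification. The survey of \citet[section 6.2]{G25} concentrates on linear models and refers to \citet{G23} for isometries. \citet[Theorem 1]{L26} states an analogue for mixtures and the $1$-Wasserstein distance, with an explicit hull condition. \citet{KZOM25} work with Fr\'echet means in geodesic spaces; they assume that exact weights persist and give sufficient conditions for this. \citet{OK26} use Hilbert space embeddings, recalling Schoenberg's criterion, to bound the error in autoregressive and factor models.

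\section{The model and the method}

\subsection{The distributional setting}

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R$ with finite second moment. For $P\in\mathcal P_2$ with distribution function $F$, the quantile function $F^{-1}(q)=\inf\{x:F(x)\ge q\}$ is left-continuous and square-integrable on $(0,1)$. The $2$-Wasserstein distance is given by \citep[Theorem 2.18]{V03}
\begin{equation}\label{wass}
W_2^2(P_1,P_2)=\int_0^1\big(F_1^{-1}(q)-F_2^{-1}(q)\big)^2dq .
\end{equation}
As in \citet{G20}, this formula may be taken as the definition. Nothing else from optimal transport is used.

There are units $j=1,\dots,J+1$ and periods $t=1,\dots,T$. Unit $1$ is treated after period $T_0$, where $1\le T_0<T$. The outcome without treatment is $Y_{jt,N}$, and its law is observed unless $j=1$ and $t>T_0$. The causal model is $Y_{jt,N}=h(t,U_{jt})$ for latent variables $U_{jt}$ with laws in $\mathcal P_2$. We write it in terms of laws as
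\begin{equation}\label{model}
P_{Y_{jt,N}}=h_t(P_{U_{jt}}),\qquad h_t:\mathcal P_2\to\mathcal P_2 .
\end{equation}
If $h(t,\cdot)$ is a real function, then $h_t$ is its pushforward. We allow any map of laws, so that the exotic isometries of \citet{K10} are included. In \emph{repeated cross-sections} $U_{jt}=U_j$ for all $t$. In \emph{panel data} the latent laws may vary over time.

\subsection{Distributional synthetic controls}

Let $\Delta$ be the set of vectors $\lambda=(\lambda_2,\dots,\lambda_{J+1})$ with non-negative entries summing to $1$. Define the objective and its latent counterpart by
\begin{align*}
L_t(\lambda)&=\int_0^1\Big(\sum_{j=2}^{J+1}\lambda_jF^{-1}_{Y_{jt,N}}(q)-F^{-1}_{Y_{1t,N}}(q)\Big)^2dq,\\
M_t(\lambda)&=\int_0^1\Big(\sum_{j=2}^{J+1}\lambda_jF^{-1}_{U_{jt}}(q)-F^{-1}_{U_{1t}}(q)\Big)^2dq.
\end{align*}
Both are non-negative convex polynomials in $\lambda$. Each therefore has a non-empty convex set of minimizers in $\Delta$. All minima below are over $\Delta$.

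\begin{definition}[\citealp{G20}]
For each $s\le T_0$ choose a minimizer $\lambda_s^*$ of $L_s$. Put $\lambda^*=\sum_{s\le T_0}w_s\lambda_s^*$, where $w_s\ge0$ and $\sum_sw_s=1$. The distributional synthetic control in period $t>T_0$ is
\[
G_t=\sum_{j=2}^{J+1}(\lambda^*)_j\,F^{-1}_{Y_{jt,N}} .
\]
\end{definition}

The squared $L^2$ error of $G_t$ is thus $L_t(\lambda^*)$. We call $G_t$ \emph{correct} if $G_t(q)=F^{-1}_{Y_{1t,N}}(q)$ for every $q\in(0,1)$. We call the treated unit \emph{replicable} in period $s$ if $\min L_s=0$, that is, if its quantile function lies in the convex hull of those of the controls.

\section{Identification of the counterfactual distribution}

\begin{definition}
The map $h_t$ is a scaled isometry with factor $\tau_t>0$ if $W_2(h_t(P),h_t(P'))=\tau_tW_2(P,P')$ for all $P,P'\in\mathcal P_2$.
\end{definition}

For panel data, \citet{G20} also asks that the latent dynamics preserve the weights. This can mean that optimal weights stay optimal or that exact weights stay exact, and we cover both readings. For a given $t>T_0$ they are:
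\begin{itemize}
\item[(O)] for each $s\le T_0$, if $\lambda_s^*$ minimizes $M_s$, then it minimizes $M_t$;
\item[(E)] for each $s\le T_0$, if $M_s(\lambda_s^*)=0$, then $M_t(\lambda_s^*)=0$.
\end{itemize}

\begin{theorem}\label{main}
Let model \eqref{model} hold, with each $h_t$ a scaled isometry, surjective or not. Then
\begin{equation}\label{scaling}
L_t(\lambda)=\tau_t^2M_t(\lambda)\qquad\text{for all $t$ and all $\lambda\in\Delta$.}
\end{equation}
Consequently, the following hold for every $t>T_0$ and every choice of the $\lambda_s^*$ and $w_s$.
\begin{enumerate}
\item[(i)] In repeated cross-sections, $\lambda^*$ minimizes $L_t$, and
\begin{equation}\label{error}
L_t(\lambda^*)=(\tau_t/\tau_s)^2\min L_s\qquad\text{for every }s\le T_0 .
\end{equation}
In particular, $G_t$ is correct if and only if the treated unit is replicable in one, or equivalently every, pre-intervention period.
\item[(ii)] In panel data, $\lambda^*$ minimizes $L_t$ if and only if it minimizes $M_t$, which is the case under {\rm(O)}. Moreover, $G_t$ is correct if and only if $M_t(\lambda^*)=0$, which is the case under {\rm(E)} when the treated unit is replicable in the pre-intervention periods.
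\end{enumerate}
\end{theorem}

The proof is in the appendix. It uses the isometry property only for the $J+1$ latent laws of each period. It does not use the signs of the $\lambda_j$ either, so it applies unchanged to the extrapolating version of the method, in which $\Delta$ is replaced by all real vectors summing to $1$.

The error \eqref{error} can be computed from the observed distributions. Indeed, in repeated cross-sections any two controls $j,k$ with different laws satisfy
\[
\frac{\tau_t}{\tau_s}=\frac{W_2(P_{Y_{jt,N}},P_{Y_{kt,N}})}{W_2(P_{Y_{js,N}},P_{Y_{ks,N}})} .
\]

\section{Illustration}\label{illustration}

\subsection{Why the conditions for correctness are needed}

Take $J=2$, $T_0=1$, $T=2$, and let both maps $h_t$ be the identity.

For repeated cross-sections, let $U_1=0$, $U_2=1$ and $U_3=2$ be constants. Then $L_1(\lambda)=(1+\lambda_3)^2$, so $\lambda^*=(1,0)$ and $G_2\equiv1$. The true counterfactual quantile function is $0$. Isometries alone therefore do not make the synthetic control correct.

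For panel data, let $U_{2t}=-1$ and $U_{3t}=1$ in both periods. Let $U_{11}=0$, and let $U_{12}$ equal $\pm1$ with probability $\frac12$ each. Then
\[
M_1(\lambda)=(\lambda_3-\lambda_2)^2,\qquad M_2(\lambda)=(\lambda_3-\lambda_2)^2+1 .
\]
The treated unit is replicable in period $1$, and $(\frac12,\frac12)$ is the unique optimum in both periods. Yet $G_2\equiv0$ has error $1$. Hence (O) cannot replace (E) in the last claim of Theorem \ref{main}.

\subsection{A model without surjectivity}

Let $g_t$ be the quantile function of a non-degenerate law in $\mathcal P_2$, and let $h_t$ act on quantile functions by
\[
F^{-1}\mapsto\tau_tF^{-1}+g_t .
\]
This describes a common shock whose size varies across quantiles. Such translations are studied by \citet{GTV20}, and the geodesic interpolation maps of \citet{KZOM25} take this form on $\mathcal P_2$. By \eqref{wass}, $h_t$ is a scaled isometry. Its image contains no point mass, because $\tau_tF^{-1}+g_t$ is never constant. The original proof therefore does not apply as written, whereas Theorem \ref{main} does.

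\section{Conclusion}

The objective of distributional synthetic controls depends on the units only through their pairwise distances. Rescaling these distances rescales the objective, which leaves its minimizers and its zeros in place. The first fact keeps the weights optimal after the intervention, and the second turns an exact pre-intervention fit into the correct counterfactual.

\appendix
\section{Proof of Theorem \ref{main}}

\begin{proof}
Fix $\lambda\in\Delta$. Put $c_1=-1$ and $c_j=\lambda_j$ for $j\ge2$, so that $\sum_jc_j=0$. For real numbers $x_1,\dots,x_{J+1}$,
\[
\sum_{j,k}c_jc_k(x_j-x_k)^2
=2\Big(\sum_kc_k\Big)\Big(\sum_jc_jx_j^2\Big)-2\Big(\sum_jc_jx_j\Big)^2
=-2\Big(\sum_jc_jx_j\Big)^2 ,
\]
which is \eqref{square}. Integrate this over $q$, once with $x_j=F^{-1}_{Y_{jt,N}}(q)$ and once with $x_j=F^{-1}_{U_{jt}}(q)$. By \eqref{wass} and the hypothesis on $h_t$,
\begin{align*}
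L_t(\lambda)&=-\frac12\sum_{j,k}c_jc_kW_2^2(P_{Y_{jt,N}},P_{Y_{kt,N}})\\
&=-\frac{\tau_t^2}{2}\sum_{j,k}c_jc_kW_2^2(P_{U_{jt}},P_{U_{kt}})=\tau_t^2M_t(\lambda).
\end{align*}
This proves \eqref{scaling}. In every period, $L_t$ and $M_t$ thus have the same minimizers and the same zeros.

Now let $t>T_0$. Left-continuous functions on $(0,1)$ that agree almost everywhere agree everywhere, so $G_t$ is correct if and only if $L_t(\lambda^*)=0$. Both equivalences in (ii) follow. Each $\lambda_s^*$ minimizes $M_s$, so under (O) it minimizes $M_t$. If the treated unit is replicable in period $s$, then $\lambda_s^*$ is a zero of $M_s$, so under (E) it is a zero of $M_t$. Since $M_t$ is convex and non-negative, either property passes from the $\lambda_s^*$ to their average $\lambda^*$. This proves (ii).

In repeated cross-sections $M_t=M_s$, so (O) holds and
\[
L_t(\lambda^*)=\min L_t=\tau_t^2\min M_s=(\tau_t/\tau_s)^2\min L_s .
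\]
This proves (i).
\end{proof}

\end{document}
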